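\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\DS}{\mathbf{DS}}
\newcommand{\alp}{\mathit{alph}}
\newcommand{\can}{\mathit{can}}
\newcommand{\Eq}{\mathit{eq}}
\newcommand{\Par}{\mathit{par}}
\newcommand{\Suf}{\mathit{suf}}
\newcommand{\Act}{\mathit{act}}

\title{Verification of Process Rewrite Systems:\\
flexible $\omega$-regular properties and counting constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-time model checking is undecidable for Process Rewrite Systems (PRSs).
Bozzelli proved it decidable for Boolean combinations of ``eventually'' and
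``infinitely often'' conditions on actions, and this was later extended to the
logic with strict future and past eventualities. We call an $\omega$-regular
language $k$-\emph{flexible} if, in its ultimately periodic words, two
alternating sequences of $k$ factors can always be interleaved in some other way
without leaving the language. We prove that it is decidable whether a PRS,
possibly with a weak control unit, has a run that belongs to a given flexible
language and satisfies a given Presburger constraint on the rules it uses
finitely often. When $k$ is part of the input the problem is Ackermann-complete.
Hence model checking is decidable for every $\omega$-regular property whose
complement is flexible. This class strictly contains the two fragments above. It
allows the violating runs to be described with positive occurrences of next, of
infinitely often, and of until with a propositional left argument.
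\end{abstract}

\section{Introduction}

Recursion and the dynamic creation of processes both lead to infinite state
spaces. Each of them alone is compatible with linear-time verification: model
checking against action-based linear temporal logic (ALTL) is decidable for
pushdown processes and for Petri nets. Mayr's Process Rewrite Systems (PRSs)
\cite{Mayr} combine the two. Their reachability problem is decidable, but ALTL
model checking is undecidable already for the subclass of PA processes \cite{BH}.
One therefore asks which linear-time properties can still be checked.

Bozzelli \cite{Boz04} gave an algorithm for the infinite runs of PRSs in normal
form and Boolean combinations of formulae $F\psi$ and $GF\psi$, with $\psi$
propositional. She then removed the restriction to normal form \cite{Boz06}. The
strongest result for PRSs that we know is due to Bozzelli, K\v{r}et\'{\i}nsk\'y,
\v{R}eh\'ak and Strej\v{c}ek \cite{BKRS}. It covers PRSs with a weak control unit
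(wPRSs), for the logic with strict future and past eventualities and for Maidl's
fragment LTL$^{\det}$ \cite{Maidl}. The same paper shows undecidability for the
fragment with until alone, and for the fragment with next and infinitely often.
Similar fragments were treated for other infinite-state systems by To and Libkin
\cite{TL}. Counting constraints were studied for PA processes and Petri nets in
\cite{BH}, and for reachability in ground tree rewriting in \cite{HL}.

The proof in \cite{Boz04} depends on the fact that its properties do not see the
order of actions, so that a procedure call can be executed in one piece. We show
that much less is needed. It is enough that, whenever two threads alternate $k$
times, \emph{at least one} other interleaving is accepted too. This interleaving
may depend on the whole word. We call such languages $k$-\emph{flexible}; the
properties of \cite{Boz04} are $1$-flexible. Our results are as follows.
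\begin{itemize}
\item It is decidable whether a wPRS has a run in a given flexible
$\omega$-regular language that also satisfies a Presburger constraint on the
rules used finitely often. With $k$ given, the problem is Ackermann-complete
(Theorem~\ref{T:main}).
\item Model checking is decidable for every $\omega$-regular property with a
flexible complement (Theorem~\ref{T:mc}). This strictly extends both decidable
fragments of \cite{BKRS}. In particular, next and infinitely often may be nested
freely in the description of the violating runs, provided they occur positively.
\item For classes of properties given by varieties of finite monoids, the result
cannot be extended (Theorem~\ref{T:variety}). For an individual property,
flexibility is a sufficient condition, and we do not claim that it is necessary.
\end{itemize}

Several ideas in the proof come from earlier work. Calls are replaced by finite
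summaries inside a Petri net in \cite{Mayr,Boz04}. Threads with boundedly many
context switches are represented by tokens in \cite{ABQ}, and for liveness in
\cite{BMTZ}. Fair scheduling of pending tasks is reduced to Petri net
reachability in \cite{GM}. Ramsey arguments are used to reorder words in
\cite{CGP}, and the variety $\DS$ is discussed in connection with interleavings
in \cite{AP}. Counting in grammars whose right-hand sides are Petri net languages
is reduced to nets with zero tests in \cite{Zet}. The main difficulty here lies
in infinite runs. They may contain infinitely many nested calls that never
return, each interrupted infinitely often, and the property may depend on all
these interruptions.

Section~2 recalls PRSs and the known results. Section~3 introduces flexible
properties, states the main theorem and applies it to model checking. Section~4
gives the decision procedure, whose correctness is proved in the appendix.

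\section{Process Rewrite Systems}

\subsection{Process Rewrite Systems and weak control}

\begin{Definition}[Process term]
Terms over a finite set $\Var$ of variables are given by
$t::=\varepsilon\mid X\mid t.t\mid t\|t$ with $X\in\Var$. Both operations are
associative with unit $\varepsilon$, and $\|$ is commutative.
\end{Definition}

As in \cite{Boz04,Boz06}, the \emph{right} operand of a sequential composition is
executed first.

\begin{Definition}[wPRS]
A \emph{weakly extended PRS} over an alphabet $\Sigma$ consists of a finite
partially ordered set $Q$ of control states and a finite set $\Re$ of rules
$r=(q,l)\xrightarrow{a}(q',l')$, where $a\in\Sigma$, $q'\le q$, and $l,l'$ are
terms with $l\ne\varepsilon$. It is a PRS if $|Q|=1$, and a PA system if moreover
every $l$ is a variable.
\end{Definition}

For $r$ as above, let $\Rightarrow_r$ be the least relation such that
$l\Rightarrow_r l'$, and $t_1\Rightarrow_r t_2$ implies
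$t\|t_1\Rightarrow_r t\|t_2$ and $t.t_1\Rightarrow_r t.t_2$. There is a step by
$r$ from $(q,t)$ to $(q',t')$ if $t\Rightarrow_r t'$. A \emph{run} is a maximal
sequence of steps, and its \emph{trace} is its sequence of actions. We reserve a
letter $\sharp\in\Sigma$ that labels no rule, and append $\sharp^\omega$ to the
trace of a finite run. A \emph{property} is a subset of $\Sigma^\omega$. The
\emph{model-checking problem} asks whether all runs from a given pair $(q_0,t_0)$
have their traces in a given property.

\subsection{Known decidability results}

ALTL formulae are built from $\mathit{true}$ with Boolean connectives, until
($U$), and $\tup{a}\varphi$, which says that the first letter is $a$ and the rest
of the word satisfies $\varphi$. The operators $F$ and $G$ are as usual. The
strict eventuality $F_s\varphi$ says that a proper suffix satisfies $\varphi$,
and $P_s$ is its past counterpart. A \emph{propositional} formula is a Boolean
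combination of formulae $\tup{a}\mathit{true}$.

\begin{Theorem}[see \cite{Boz04}]\label{T:old}
Given a PRS $\Re$ in normal form, a variable $X$, sets
$\Re_1,\dots,\Re_n\subseteq\Re$ and $K,K^\omega\subseteq\{1,\dots,n\}$, it is
decidable whether some infinite run from $X$ uses $\Re_i$ exactly for $i\in K$,
and uses it infinitely often exactly for $i\in K^\omega$. Hence model checking of
these infinite runs is decidable for Boolean combinations of $F\psi$ and
$GF\psi$, with $\psi$ propositional.
\end{Theorem}

\begin{Theorem}[see \cite{BKRS}]\label{T:bkrs}
Model checking of wPRSs is decidable for the formulae whose only modalities are
$F_s$ and $P_s$, and for LTL$^{\det}$.
\end{Theorem}

We use neither theorem in our proofs. The algorithm rests on the following result
on vector addition systems with states (VASSs), that is, Petri nets with finite
control.

\begin{Proposition}\label{P:vass}
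Reachability is decidable for VASSs in which one counter may be tested for zero
\cite{Rei}, and it can be decided in Ackermannian time \cite[Corollary VI.5]{GCL}.
It is Ackermann-hard already without zero tests \cite{CO,Ler}.
\end{Proposition}

A morphism $h:\Sigma^*\to M$ to a finite monoid \emph{recognizes}
$L\subseteq\Sigma^\omega$ if, for all nonempty words $x_i,y_i$ with
$h(x_i)=h(y_i)$, we have $x_0x_1\cdots\in L$ iff $y_0y_1\cdots\in L$. Such a
morphism, of exponential size, can be computed from a B\"uchi automaton for $L$
\cite{PP}. Its product with any other morphism to a finite monoid still
recognizes $L$.

A \emph{variety} is a class of finite monoids closed under submonoids, quotients
and finite products. The variety $\DS$ consists of the monoids whose regular
$\mathcal D$-classes are subsemigroups. It contains all finite groups and all
finite commutative monoids.

\begin{Proposition}\label{P:ds}
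\begin{enumerate}
\item Let $e$ be an idempotent of a monoid in $\DS$, and let $z$ be a product of
factors of $e$. Then the idempotent power of $eze$ is $e$ \cite[Section 8.1]{Alm}.
\item A variety not contained in $\DS$ contains the syntactic monoid $B_2^1$ of
$(ab)^*$ \cite[Section 8.1]{Alm}.
\item Every property definable in two-variable first-order logic with order, in
particular every property definable with $F_s$ and $P_s$, is recognized by a
monoid in the subvariety $\mathbf{DA}$ of $\DS$ \cite{DK}.
\end{enumerate}
\end{Proposition}

\section{Flexible properties}

\begin{Definition}[Regrouping]
Let $u_1,v_1,\dots,u_k,v_k$ be words, possibly empty. A \emph{regrouping} of
$u_1v_1\cdots u_kv_k$ is a product of these $2k$ factors in an order different
from the displayed one, in which the $u_i$ keep their relative order and so do
the $v_i$. Factors are told apart by their names, so a regrouping may spell the
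original word.
\end{Definition}

\begin{Definition}[Flexibility]
Let $k\ge1$. An $\omega$-regular language $L$ is $k$-\emph{flexible} if the
following holds for all words $x,y$ with $y\neq\varepsilon$ and $xy^\omega\in L$.
Whenever a factor of $x$ (resp., of $y$) is written as $u_1v_1\cdots u_kv_k$, some
regrouping of this factor turns $x$ into a word $x'$ with $x'y^\omega\in L$
(resp., turns $y$ into a word $y'$ with $x(y')^\omega\in L$). The language is
\emph{flexible} if it is $k$-flexible for some $k$.
\end{Definition}

For given $k$ this condition is decidable. Indeed, take a recognizing morphism
that maps only the empty word to $1$; the condition depends only on the images of
the words involved. Thus a suitable $k$ can be found for every flexible language.
We do not know whether flexibility itself is decidable.

We next give a sufficient condition with good closure properties. It weakens the
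condition that idempotents be ``locally top'', known from the study of the logic
$\Sigma_2$ (see \cite{DK}). For nonempty words $s,t$, write $s\le_L t$ if for all
$x,y\in\Sigma^*$ and $w\in\Sigma^\omega$
\begin{equation}\label{E:order}
xsw\in L\Rightarrow xtw\in L
\qquad\text{and}\qquad
x(sy)^\omega\in L\Rightarrow x(ty)^\omega\in L .
\end{equation}
If $h$ recognizes $L$, this relation depends only on $h(s)$ and $h(t)$. Let
$\alp(s)$ be the set of letters of $s$.

\begin{Definition}[Tolerance]
A language $L$ recognized by $h$ is \emph{tolerant} if $s\le_L szs$ whenever
$s\ne\varepsilon$, $z\in\alp(s)^*$, and $h(s)$ and $h(szs)$ are idempotent.
\end{Definition}

The choice of $h$ does not matter. Suppose that the condition holds for $h_0$, and
that $h(s)$ and $h(szs)$ are idempotent. Choose $N$ such that all $N$-th powers
are idempotent in the monoid of $h_0$. Then $s^N\le_L(s^Nzs^N)^N$, and the images
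of these two words under $h$ are $h(s)$ and $h(szs)$.

\begin{Proposition}\label{P:tol}
\begin{enumerate}
\item A tolerant language is $k$-flexible for a number $k$ computable in
elementary time from a B\"uchi automaton for it.
\item A language recognized by a monoid in $\DS$ is tolerant.
\item If $L,L'$ are tolerant and $B\subseteq\Sigma$, then $L\cup L'$, $L\cap L'$,
$BL$ and $B^*L$ are tolerant. So is the set $GF(L)$ of words in which a suffix
from $L$ begins at infinitely many positions.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. Let $h:\Sigma^*\to M$ recognize $L$, and let $N=|M|!$. Consider a factor
$u_1v_1\cdots u_kv_k$. If some $u_i$ or $v_i$ is empty, we exchange $u_i$ and
$v_i$. Otherwise, for $0\le i<j\le k$, put
\[
w_{ij}=u_{i+1}v_{i+1}\cdots u_jv_j,\qquad
\tilde w_{ij}=v_{i+1}u_{i+1}\cdots v_ju_j,
\]
and colour $\{i,j\}$ by $(h(w_{ij}),h(\tilde w_{ij}),\alp(w_{ij}))$. For an
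elementary $k$, Ramsey's theorem gives a monochromatic set of $2N+2$ indices, say
of colour $(e,f,B)$. Then $e$ is idempotent, and the indices delimit consecutive
factors $s_1,\dots,s_{2N+1}$. Replace $s_2,s_4,\dots,s_{2N}$ by
$\tilde s_2,\tilde s_4,\dots,\tilde s_{2N}$. This is a regrouping. It changes the
image of $s_1\cdots s_{2N+1}$ from $e=h(s_1)$ to the idempotent
$(efe)^N=h(s_1zs_1)$, where $z=\tilde s_2s_3\cdots\tilde s_{2N}\in B^*$. Tolerance
and (\ref{E:order}) show that the word stays in $L$.

2. By Proposition~\ref{P:ds}(1), $h(szs)=h(s)$ for all $s,z$ in the definition.

3. Take a morphism $h$ recognizing all the languages involved, take $s,z$ as in
the definition, and put $t=szs$. Union and intersection are immediate.

Let $L''$ be $BL$ or $B^*L$, and let $xsw\in L''$. Then $xssw\in L''$, so
$xssw=pw'$ with $w'\in L$ and $p$ in $B$ or $B^*$, respectively. If $|p|\le|xs|$,
the second $s$ lies in $w'$, and so $xstw\in L''$. Otherwise $L''=B^*L$ and the
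first $s$ lies in $p$. Then $t\in B^*$ and $xtsw\in L''$. Since
$h(st)=h(ts)=h(t)$, both cases give $xtw\in L''$. Next let
$x(sy)^\omega=pw'$ with $p,w'$ as before, and choose $n$ with $|p|\le|x(sy)^n|$.
Tolerance of $L$ gives $x(sy)^n(ty)^\omega\in L''$. Applying the implication just
proved $n$ times gives $x(ty)^\omega\in L''$.

Finally, membership in $GF(L)$ does not depend on finite prefixes. If
$x(sy)^\omega\in GF(L)$, then $x'(sy)^\omega\in L$ for a suffix $x'$ of $sy$.
Hence $x'(ty)^\omega\in L$. As $x'$ is also a suffix of $ty$, we get
$x(ty)^\omega\in GF(L)$.
\end{proof}

\begin{Example}
The language $L=(ab)^\omega\cup(ab)^*aa\Sigma^\omega$ says that the first
departure from strict alternation, if there is one, is a repeated $a$. It is not
tolerant: for $s=(ab)^N$ it contains $s^\omega$ but not $(sbs)^Ns^\omega$.

However, $L$ is $4$-flexible. As above, we may assume that the eight factors are
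nonempty. If they lie in $y$, consider them in the first copy of $y$. If the word
up to the end of $v_3$ has a prefix in $(ab)^*aa$, exchange $u_4$ and $v_4$.
Otherwise the first six factors lie in a prefix of $(ab)^\omega$. If two adjacent
ones have even length, exchanging them does not change the word. If not, at least
two of the first four have odd length, and one of the first two such factors
begins with $b$. Exchanging it with its successor creates a prefix in $(ab)^*aa$.
\end{Example}

\subsection{Model-checking of wPRSs}

Theorem~\ref{T:old} distinguishes three cases for a set of rules: it is used
never, finitely often, or infinitely often. We refine the finite counts by
Presburger arithmetic.

\begin{Definition}[Counting constraint]
A \emph{counting constraint} consists of \emph{components}
$\Re_1,\dots,\Re_n\subseteq\Re$, a set $K^\omega\subseteq\{1,\dots,n\}$, and a
Presburger formula $\Phi$ with free variables $x_i$, $i\notin K^\omega$. For a
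run, let $x_i$ be the number of its steps by rules in $\Re_i$. The run
\emph{satisfies} the constraint if $x_i$ is infinite exactly for $i\in K^\omega$
and the other numbers satisfy $\Phi$.
\end{Definition}

\begin{description}
\item[Problem 1.] \emph{Given a wPRS, a pair $(q_0,t_0)$, a B\"uchi automaton for
a flexible language $L$, and a counting constraint, is there a run from
$(q_0,t_0)$ that has its trace in $L$ and satisfies the constraint?}
\end{description}

\begin{Theorem}[Main theorem]\label{T:main}
Problem 1 is decidable. If the input includes a number $k$ such that $L$ is
$k$-flexible, it is Ackermann-complete.
\end{Theorem}

Theorem~\ref{T:old} is the case where $L=(\Sigma\setminus\{\sharp\})^\omega$ and
$\Phi$ is a conjunction of conditions $x_i=0$ and $x_i>0$. The control unit can
guess a position of the run, so constraints can also refer to prefixes. For
example, one can decide whether some run in $L$ has a prefix with more $b$'s than
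$a$'s.

The theorem is proved in Section~\ref{S:proof}. We first draw its consequences.
Consider the fragment
\begin{equation}\label{E:frag}
\chi::=\xi\mid\chi\wedge\chi\mid\chi\vee\chi\mid\tup{a}\chi\mid\psi\,U\chi\mid GF\chi ,
\end{equation}
where $\psi$ is propositional and $\xi$ is built from propositional formulae with
$F_s$ and all Boolean connectives.

\begin{Theorem}\label{T:mc}
Model checking of wPRSs, on all runs or on infinite runs only, is decidable for
the $\omega$-regular properties whose complement is flexible. These include the
properties of Theorem~\ref{T:bkrs} and all formulae $\neg\chi$ with $\chi$ in the
fragment $(\ref{E:frag})$. For the formulae $\neg\chi$ the problem is
Ackermann-complete.
\end{Theorem}

\begin{proof}
Apply Theorem~\ref{T:main} to the complement. To consider only infinite runs,
require the component $\Re$ to be used infinitely often.

By Propositions~\ref{P:ds}(3) and \ref{P:tol}, every formula with modalities
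$F_s,P_s$ and every $\chi$ defines a tolerant language. The negation of an
LTL$^{\det}$ formula has a $1$-weak B\"uchi automaton, that is, one whose only
cycles are self-loops \cite{Maidl}. Its language is a finite union of sets
$B_0^*a_1B_1^*\cdots a_mB_m^\omega$, and is tolerant by
Proposition~\ref{P:tol}. The upper bound for $\neg\chi$ follows from
Proposition~\ref{P:tol}(1). The hardness proof of Theorem~\ref{T:main} uses only
$\chi=F\tup{a}\mathit{true}$.
\end{proof}

\begin{Example}
The extension is strict. Let $L$ be defined by
$GF\tup{a}\tup{a}\mathit{true}$, over an alphabet containing $a$ and $b$. Then $L$
is not even a finite union of sets $L_1\cap L_2$, with $L_1$ recognized in $\DS$
and $L_2$ accepted by a $1$-weak automaton. Suppose it were. Choose $N$ such that
$N$-th powers are idempotent in all the monoids involved, and put $s=(ab)^N$ and
$t=(s\,aa\,s)^N$. The word $t^\omega\in L$ lies in some $L_1\cap L_2$. By
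Proposition~\ref{P:ds}(1), $t^ns^\omega\in L_1$ for all $n$. An accepting run of
the automaton on $t^\omega$ ends in a state that loops on both $a$ and $b$, so
$t^ns^\omega\in L_2$ for large $n$. But $t^ns^\omega\notin L$.
\end{Example}

For varieties, the usual encoding of the intersection of context-free languages
shows that no further extension is possible.

\begin{Theorem}\label{T:variety}
Let $\mathbf V$ be a variety of finite monoids. If $\mathbf V\subseteq\DS$, then
model checking of wPRSs is decidable for the properties recognized in
$\mathbf V$. Otherwise it is undecidable for PA systems and one fixed such
property.
\end{Theorem}

\begin{proof}
A morphism that recognizes a property also recognizes its complement. So the first
claim follows from Proposition~\ref{P:tol} and Theorem~\ref{T:mc}.

Otherwise $B_2^1\in\mathbf V$. Let $\Sigma=\{0,1,\bar0,\bar1,c,\sharp\}$, and let
$L$ consist of the words from which erasing $c$ and $\sharp$ leaves a finite word
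in $(0\bar0+1\bar1)^*$. For nonempty $I\subseteq\{0,1\}$, let
$h_I:\Sigma^*\to B_2^1$ send $i$ to $a$ and $\bar\imath$ to $b$ for $i\in I$, and
all other letters to the identity. A finite word erases to a word in
$(0\bar0+1\bar1)^*$ iff each of its three images is $ab$ or the identity. It
erases to the empty word iff its image under $h_{\{0,1\}}$ is the identity. Thus
$(B_2^1)^3$ recognizes $L$ and its complement.

Take two grammars in Greibach normal form without useless symbols, over $\{0,1\}$
and $\{\bar0,\bar1\}$, with disjoint nonterminals and start symbols $S,S'$. Turn
each production $A\to aA_1\cdots A_m$ into the rule
$A\xrightarrow{a}A_m.\cdots.A_1$, and add $D\xrightarrow{c}D$. Then $D.(S\|S')$
has a run in $L$ iff the two languages intersect once bars are removed. This is
undecidable.
\end{proof}

\section{Decidability results for flexible properties}\label{S:proof}

Subsection~\ref{S:nf} reduces Problem 1 to systems in normal form.
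Subsection~\ref{S:sum} characterizes the positive instances by finite objects.
Subsection~\ref{S:dec} shows that the existence of these objects is decidable.

\subsection{Reduction to normal form}\label{S:nf}

We use a variant of the normal form of \cite{Mayr,Boz04} in which every return is
a step. A \emph{configuration} is a finite multiset of variables and
\emph{frames} $Y.(t)$, where $Y$ is a variable and the \emph{body} $t$ is again a
configuration. The frame $Y.(\varepsilon)$ is \emph{not} identified with $Y$. A
\emph{normal system} is a finite set $\Re$ of named rules of three kinds:
\begin{description}
\item[PAR:] $m\to m'$, for multisets of variables $m\neq\varepsilon$ and $m'$;
\item[CALL:] $X\to Y.(Z)$, for variables $X,Y,Z$;
\item[RET:] $Y.(p)\to W$, for variables $Y,W$ and $p\in\Var\cup\{\varepsilon\}$.
\end{description}
A rule rewrites a submultiset of the top level or of the body of any frame. A
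\emph{derivation} is a sequence of such steps.

\begin{description}
\item[Problem 2.] \emph{Given a normal system $\Re$, a variable $X_0$, a number
$k$, a $k$-flexible language $L\subseteq\Re^\omega$, a set $\Gamma\subseteq\Re$
and a Presburger set $\Phi\subseteq\mathbb N^\Gamma$, is there an infinite
derivation from $X_0$ whose rule sequence lies in $L$ and uses the rules of
$\Gamma$ finitely often, with vector of counts in $\Phi$?}
\end{description}

\begin{Lemma}\label{L:nf}
Problem 1, with $k$ given, reduces to Problem 2 in elementary time.
\end{Lemma}

The proof is in Appendix~\ref{A:nf}.

\subsection{Finite descriptions of infinite derivations}\label{S:sum}

Fix an instance of Problem 2. Let $h:\Re^*\to M$ recognize $L$, and assume that
$h(u)$ determines whether $u$ contains a rule of $\Gamma$. A pair $(e,f)\in M^2$
is \emph{good} if $e=h(x)$ and $f=h(y)$ for nonempty words $x,y$ such that
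$xy^\omega\in L$ and $y$ contains no rule of $\Gamma$.

The idea is to cut a derivation into infinitely many finite stages. By
flexibility, each stage can be reordered so that every call, together with its
subcalls, is executed in at most $k$ uninterrupted blocks. The caller needs to
know only the images of these blocks in $M$. By Ramsey's theorem, the cuts can be
chosen so that every call either returns within two stages, or shows the same
images in all its stages from the third on. This leaves finitely many behaviours.

\begin{Definition}[Script, summary]
A \emph{profile} is a sequence of at most $k$ elements of $M$, possibly empty. A
\emph{script} is a sequence of one of the forms
\[
\alpha\,p,\qquad \alpha\,\alpha'\,p,\qquad \alpha\,\alpha'\,\beta^\omega,
\]
where $\alpha,\alpha',\beta$ are profiles, each regarded as one symbol, and
$p\in\Var\cup\{\varepsilon\}$. Scripts of the last two forms have a \emph{tail},
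obtained by deleting $\alpha$; it is again a script.

For a script $\pi$ and variables $Z,Y$, we call $(Z,\pi)$ a \emph{summary} and
$\tup{Y,\pi}$ a \emph{task}. A \emph{state} is a finite multiset of variables and
tasks.
\end{Definition}

A summary describes a call that starts with body $Z$. A task stands for a frame
$Y.(\cdot)$ that still has to perform $\pi$.

\begin{Definition}[Round]
A \emph{round} from a state is a finite sequence of the following \emph{moves}.
\begin{enumerate}
\item Apply a PAR rule to the variables.
\item For a rule $X\to Y.(Z)$, choose a summary $(Z,\pi)$ and replace $X$ by the
task $\tup{Y,\pi}$.
\item Choose a task and \emph{play} the first entry of its first profile that has
not yet been played in this round.
\item For a rule $Y.(p)\to W$, replace by $W$ a task $\tup{Y,\alpha\,p}$ in which
all entries of $\alpha$ have been played.
\end{enumerate}
At the end, every remaining task must have played its whole first profile, and its
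script must have a tail. Replacing these scripts by their tails gives the final
state.

Moves 1, 2 and 4 are \emph{rule moves}, and their \emph{value} is the image of the
rule under $h$. The value of move 3 is the entry played. The round \emph{has
profile} $(d_1,\dots,d_j)$ if it is divided into $j$ nonempty consecutive
\emph{pieces} such that the values in the $i$-th piece have product $d_i$.
\end{Definition}

\begin{Definition}[Witness]
A \emph{witness} for a summary $(Z,\pi)$ is a sequence of rounds as follows, where
an arrow denotes a round with the indicated profile:
\[
\begin{array}{ll}
Z\xrightarrow{\alpha}p &\text{if }\pi=\alpha\,p,\\[2pt]
Z\xrightarrow{\alpha}g_1\xrightarrow{\alpha'}p &\text{if }\pi=\alpha\,\alpha'\,p,\\[2pt]
Z\xrightarrow{\alpha}g_1\xrightarrow{\alpha'}g_2\xrightarrow{\beta}g_3
 &\text{if }\pi=\alpha\,\alpha'\,\beta^\omega.
\end{array}
\]
In the last case we require that $g_2\le g_3$ as multisets and that $g_2,g_3$ have
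the same support. Calls in the first round are \emph{early}, and the other calls
are \emph{late}.
\end{Definition}

Summaries must be allowed to justify each other in a cycle, because calls may be
nested infinitely deep. But a finite block must not be justified by an infinite
descent. It turns out to be enough to forbid cycles of early calls.

\begin{Definition}[Self-supporting set]
A set $A$ of summaries is \emph{self-supporting} if it can be listed as
$\sigma_1,\dots,\sigma_n$ so that each $\sigma_i$ has a witness whose early calls
choose summaries in $\{\sigma_1,\dots,\sigma_{i-1}\}$ and whose late calls choose
summaries in $A$.
\end{Definition}

All counted steps will be placed in the first stage, which we describe in full.

\begin{Definition}[Seed]
A \emph{seed} over $A$ is a finite tree in which each node carries a summary and a
witness for it. The late calls of these witnesses choose summaries in $A$. The
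children of a node correspond bijectively to its early calls, and carry the
summaries chosen there. The \emph{weight} of the seed is the vector in
$\mathbb N^\Gamma$ that counts the moves by rules of $\Gamma$ in the first rounds
of all nodes.
\end{Definition}

\begin{Theorem}\label{T:cert}
An instance of Problem 2 is positive if and only if there are a good pair $(e,f)$,
a self-supporting set $A$, and a seed over $A$ with weight in $\Phi$ whose root
carries the summary $(X_0,(e)(f)(f)^\omega)$.
\end{Theorem}

The proof is in Appendix~\ref{A:cert}.

\subsection{The decision procedure}\label{S:dec}

\begin{Lemma}\label{L:dec}
The condition of Theorem~\ref{T:cert} can be decided in Ackermannian time.
\end{Lemma}

\begin{proof}
Let $\sigma$ be a summary and $A',A$ sets of summaries. We build a VASS
$V(\sigma,A',A)$ that simulates the witnesses for $\sigma$ with early calls in
$A'$ and late calls in $A$.

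Each of the at most three rounds has its own \emph{work counters}: one for each
variable, and one for each pair of a task and a number of entries already played.
The VASS begins by creating the start variable of $\sigma$. Moves become
transitions. The control state records the current round and piece, whether the
piece is still empty, and the product of its values. This enforces the profiles
of $\sigma$.

Between two rounds, tokens are moved one by one to the counters of the next round.
A variable can always be moved. A task can be moved if its first profile is
finished and its script has a tail, and the script is then replaced by the tail.
The old counters are not touched afterwards, so they are zero at the end only if
the transfer was complete.

If the script of $\sigma$ ends in $p$, the VASS subtracts $p$ after the last round
and stops. If the script is infinite, the transfer that produces $g_2$ also writes
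a spare copy of $g_2$, and a last transfer produces $g_3$. Both go to further work
counters. The VASS then removes pairs of equal tokens from the spare copy and from
$g_3$, and remembers which kinds of token it has removed. Finally it may remove
more tokens of those kinds from $g_3$. Both multisets can be emptied in this way
iff $g_2\le g_3$ and their supports agree.

Thus the runs from zero that stop with all work counters zero describe exactly the
required witnesses. By Proposition~\ref{P:vass}, we can find all self-supporting
sets by trying all lists of distinct summaries.

Now fix such a set $A$ and a good pair. We build a VASS for seeds. It has a
\emph{pending} counter for each summary and a \emph{weight} counter for each rule
of $\Gamma$. Initially only the root summary is pending. Repeatedly, the VASS
removes a pending summary $\sigma$ and runs $V(\sigma,A',A)$, where $A'$ is the set
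of all summaries. In the first round, each call increments the pending counter of
the summary it chooses, and each move by a rule of $\Gamma$ increments the weight
counter of that rule. After each such run, all work counters are tested for zero.
This needs only one testable counter, which holds their sum.

The weight vectors that can be reached, right after a test, with no pending
summary are exactly the weights of seeds. To finish, the VASS chooses a linear set
from a semilinear representation of $\Phi$, and subtracts its base and any number
of its periods. We ask whether it can end with all counters zero.

There are elementarily many reachability queries, each of elementary size.
Proposition~\ref{P:vass} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If $k$ is not given, we find it by testing $k=1,2,\dots$ in turn. Then
Lemma~\ref{L:nf}, Theorem~\ref{T:cert} and Lemma~\ref{L:dec} give decidability,
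and the upper bound when $k$ is given.

For hardness, take an instance of Petri net reachability. We may assume that the
target is the empty marking and that every transition consumes a token. Regard the
transitions as rules with label $b$, and add $D\xrightarrow{a}D$ for a new variable
$D$. If $m$ is the initial marking, then $D.m$ has a run in the $1$-flexible
language $\Sigma^*a\Sigma^\omega$ iff the target is reachable. Every such run is
infinite.
\end{proof}

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Definitions and simple properties}

We separate the call structure of a derivation of a normal system from the order
of its steps.

\begin{Definition}[Execution]
An \emph{execution} is a rooted tree, whose nodes are called \emph{activations}.
Each activation $c$ has a start variable $Z_c$, equal to $X_0$ at the root, and a
finite or infinite sequence of \emph{own events} labelled by rules. We require:
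\begin{description}
\item[E1.] The children of $c$ correspond bijectively to its own CALL events. If
$c'$ corresponds to $X\to Y.(Z)$, then $Z_{c'}=Z$, and we put $Y_{c'}=Y$.
\item[E2.] Starting from $Z_c$, the own events of $c$ can be applied in order to
multisets of variables. Here a PAR rule acts as usual, $X\to Y.(Z)$ removes $X$,
and $Y.(p)\to W$ adds $W$. These multisets are the \emph{markings} of $c$.
\item[E3.] The own RET events of $c$ are assigned injectively to children called
earlier. If $Y.(p)\to W$ is assigned to $c'$, then $Y_{c'}=Y$, the activation $c'$
has finitely many own events, its last marking is $p$, and each of its children
has a RET event assigned to it. We say that $c'$ \emph{returns with} $p$.
\end{description}
\end{Definition}

The \emph{call of} $c'$ and the \emph{return of} $c'$ are the events of its parent
given by E1 and E3. Let $E(c)$ be the set of own events of $c$ and of its
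descendants. Any two of these sets are nested or disjoint.

\begin{Definition}[Schedule]
A \emph{schedule} of an execution lists each of its events exactly once, in an
$\omega$-sequence, so that for every activation $c$:
\begin{description}
\item[S1.] the own events of $c$ occur in their given order;
\item[S2.] the events of $E(c)$ come after the call of $c$ and before the return of
$c$, when these exist.
\end{description}
\end{Definition}

We identify a sequence of events with its sequence of rules when we apply $h$ or
test membership in $L$.

\begin{Lemma}\label{L:exec}
The rule sequences of infinite derivations from $X_0$ are exactly those of
schedules of executions.
\end{Lemma}

\begin{proof}
Given a derivation, fix the occurrence rewritten at each step, and follow each
frame from its creation. Take the top level and the frames as activations. A step
is an own event of the activation whose body directly contains the rewritten
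submultiset. Then E1--E3, S1 and S2 hold.

Conversely, take a schedule. We claim that its first $n$ events form a derivation,
after which the body of each activation that has been called and has not returned
consists of its current marking and one frame for each such child. The top level
is the body of the root. We use induction on $n$. By S2, the owner of the next
event and all its ancestors are present. By S1 and E2, the variables needed are
available. If the event is the return of $c'$, then all of $E(c')$ has occurred.
By E3 the body of $c'$ is then exactly the $p$ that the rule requires.
\end{proof}

A \emph{segment} is a nonempty finite interval of a schedule. An
\emph{arrangement} of a segment is an ordering of its events that respects S1 and
S2 among them. The \emph{blocks} of $c$ in an arrangement are the maximal nonempty
intervals contained in $E(c)$. The arrangement is \emph{tight} if every activation
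has at most $k$ blocks. The images under $h$ of the blocks of $c$ then form a
profile, the \emph{profile of $c$} in the arrangement.

The next lemma is the only use of flexibility in the proof of
Theorem~\ref{T:cert}. Its point is that one bound holds at all depths at once.

\begin{Lemma}\label{L:tight}
Let $L$ be $k$-flexible and let $u$ be a segment. If $uy^\omega\in L$ (resp.,
$xu^\omega\in L$), then $u$ has a tight arrangement $\rho$ with
$\rho y^\omega\in L$ (resp., $x\rho^\omega\in L$).
\end{Lemma}

\begin{proof}
Only finitely many activations have a block in $u$. Among the arrangements that
keep the word in $L$, choose one with the least total number of blocks. Suppose
that some $c$ has more than $k$ blocks. Then the arrangement has a factor
\[
W=U_0V_1U_1\cdots V_kU_k ,
\]
where the $U_i$ are consecutive blocks of $c$, and the $V_i$ are nonempty and
disjoint from $E(c)$. Regroup $V_1U_1\cdots V_kU_k$ so that the word stays in $L$.

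\emph{The result is an arrangement.} Two events change their relative order only
if both lie in $W$ and exactly one lies in $E(c)$. Such events have different
owners, so S1 is kept. Consider S2 for an activation $c'$. If $c'$ is a proper
descendant of $c$, then its call, its return and $E(c')$ all lie in $E(c)$. If $c'$
is incomparable with $c$, they all lie outside $E(c)$. If $c'$ is $c$ or an
ancestor of $c$, then its call and return lie outside $W$, because both ends of $W$
belong to $E(c')$. So S2 is kept in every case.

\emph{No activation gains a block.} Add a dummy event, belonging to no $E(c')$, at
each end of the arrangement. Let $D$ be a set of events that is contained in $E(c)$
or disjoint from it. Two adjacent members of $D$ lie in the same $U_i$, in the same
$V_i$, or both outside $W$. Hence they remain adjacent, and the number of maximal
intervals of $D$ does not grow. This settles every activation that is not a proper
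ancestor of $c$. For a proper ancestor $c'$, let $D$ be the complement of $E(c')$,
dummy events included. It is disjoint from $E(c)$, and it always has exactly one
more maximal interval than $E(c')$.

\emph{The activation $c$ loses a block.} The only way to separate the $k+1$ factors
$U_i$ by the $k$ factors $V_i$ is the original alternating order. So two of the
$U_i$ have become adjacent.

This contradicts minimality.
\end{proof}

We also need a standard diagonal argument.

\begin{Lemma}\label{L:thin}
Let $H\subseteq\mathbb N$ be infinite. For each $n\in H$, let $P_n$ be a property
of infinite subsets of $H$ that is inherited by infinite subsets. Assume that every
infinite subset of $H$ has an infinite subset with $P_n$. Then there is an infinite
$H'\subseteq H$ such that $\{n'\in H':n'>n\}$ has $P_n$ for every $n\in H'$.
\end{Lemma}

\begin{proof}
Let $J_0=H$. Given $J_i$, put $n_i=\min J_i$ and choose an infinite
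$J_{i+1}\subseteq J_i\setminus\{n_i\}$ with $P_{n_i}$. Take
$H'=\{n_0,n_1,\dots\}$.
\end{proof}

\section{Proof of Lemma \ref{L:nf}}\label{A:nf}

The construction is a variant of Mayr's normalization \cite{Mayr}, with a test for
deadlock added. We may assume $t_0\neq\varepsilon$, replacing it otherwise by a
variable without rules.

A nonempty term is \emph{prime} if it is not a sequential composition of two
nonempty terms. A nonempty term is of exactly one of three kinds: a variable; a
parallel composition of at least two nonempty terms that are not parallel
compositions; or $s.t$ with $s$ prime and $t\ne\varepsilon$. These decompositions
are unique, up to the order of parallel components.

Let $S$ be the least set that contains $\varepsilon$, the variables, $t_0$ and the
two terms of every rule, and that contains $s,s'$ whenever it contains $s\|s'$ or
$s.s'$. It has at most exponential size.

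\paragraph{Types.}
The \emph{type} $\tau(t)$ of a nonempty term consists of four subsets of $S$:
\[
\begin{array}{ll}
\Eq(t)=S\cap\{t\}, & \Par(t)=\{s\in S: t=t'\|s\text{ for some }t'\},\\[2pt]
\Suf(t)=\{s\in S: t=t'.s\text{ for some }t'\},\quad
& \Act(t)=\{s\in S: t=C[s]\text{ for some }C\}.
\end{array}
\]
Here $C$ ranges over the compositions of contexts $t'\|\Box$ and $t'.\Box$. A rule
with left term $l$ applies to $t$ iff $l\in\Act(t)$. So $q$ and $\tau(t)$ determine
whether $(q,t)$ has no step, in which case we call the type \emph{dead in} $q$.

Let $t_1,t_2$ be nonempty, and extend the two compositions to sets. By uniqueness
of decompositions, for $t=t_1\|t_2$ we have
\[
\begin{array}{ll}
\Eq(t)=S\cap(\Eq(t_1)\|\Eq(t_2)),\quad & \Par(t)=S\cap(\Par(t_1)\|\Par(t_2)),\\[2pt]
\Suf(t)=\{\varepsilon\}\cup\Eq(t), & \Act(t)=\Act(t_1)\cup\Act(t_2)\cup\Par(t),
\end{array}
\]
and for $t=t_1.t_2$ we have
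\[
\begin{array}{ll}
\Eq(t)=S\cap(\Eq(t_1).\Eq(t_2)), & \Par(t)=\{\varepsilon\}\cup\Eq(t),\\[2pt]
\Suf(t)=\Suf(t_2)\cup\bigl(S\cap(\Suf(t_1).\Eq(t_2))\bigr),\quad
 & \Act(t)=\Act(t_2)\cup\Suf(t).
\end{array}
\]
Hence both compositions induce computable operations on types.

\paragraph{The normal system.}
Its variables are $[s]$ for nonempty $s\in S$, $\hat\theta$ for each type $\theta$,
and $X_0,B,D$. Put $[\varepsilon]=\varepsilon$. Each rule is annotated with a
source and a target control state and with a label in $\Sigma\cup\{\varepsilon\}$.
The annotations are part of its name and do not restrict its application. With
$s,s'$ nonempty and all bracketed terms in $S$, the rules are:
\begin{enumerate}
\item[(a)] $[l]\to[l']$ for each rule $(q,l)\xrightarrow{a}(q',l')$, with the same
control states and label, and in the same components;
\item[(b)] $[s\|s']\to[s]\,\|\,[s']$ and its reverse; and, for prime $s$, the rule
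$[s.s']\to[s].([s'])$, its reverse, and $[s].(\varepsilon)\to[s]$;
\item[(c)] $[s]\to\widehat{\tau(s)}$, \
$\hat\theta_1\|\hat\theta_2\to\widehat{\theta_1\|\theta_2}$, \ and \
$[s].(\hat\theta)\to\widehat{\tau(s).\theta}$;
\item[(d)] $X_0\to B.([t_0])$, \ $B.(\varepsilon)\to D$, \ $B.(\hat\theta)\to D$, \
and \ $D\to D$.
\end{enumerate}
The rules (b)--(d) have one copy for each $q\in Q$, with source and target $q$,
except that $B.(\hat\theta)\to D$ is present only if $\theta$ is dead in $q$. They
belong to no component. The rule $D\to D$ has label $\sharp$, and the other rules
in (b)--(d) have label $\varepsilon$. Call a rule sequence \emph{consistent} if its
control states form a path from $q_0$ and its word of labels is infinite.

We claim that runs from $(q_0,t_0)$ and consistent derivations from $X_0$ simulate
each other, with the same trace and with the steps of the run corresponding to the
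steps (a).

Given a consistent derivation, decode the body of the $B$-frame as a term. Read
$[s]$ as $s$, read a frame as a sequential composition, and read each occurrence of
$\hat\theta$ as the term, of type $\theta$, from which rules (c) produced it. Steps
(b) and (c) do not change this term, and a step (a) is a step of the wPRS. The word
of labels is infinite. So either there are infinitely many steps (a), which give an
infinite run, or the derivation reaches $D$. In the second case the last decoded
term has no step in the current control state. This gives a finite run, and the
remaining labels form $\sharp^\omega$.

Conversely, define a partial map by $\can(\varepsilon)=\varepsilon$, $\can(X)=[X]$,
$\can(t\|t')=\can(t)\|\can(t')$, and $\can(s.t)=[s].(\can(t))$ for prime $s\in S$
and $t\neq\varepsilon$. By induction on $s\in S$, the configuration $\can(s)$ is
defined, and rules (b) lead from $[s]$ to $\can(s)$ and back.

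Suppose that $\can(t)$ is defined and $t\Rightarrow_r t'$. We show that $\can(t')$
is defined, and is reached from $\can(t)$ by rules (b) and one use of the copy of
$r$. We use induction on the definition of $\Rightarrow_r$. The base case goes from
$\can(l)$ through $[l]$ and $[l']$ to $\can(l')$. Parallel contexts are immediate.
By associativity, it suffices to treat sequential contexts $s.\Box$ with $s$ prime.
Here we apply the induction hypothesis inside the frame. If the body becomes empty,
we continue from $[s].(\varepsilon)$ through $[s]$ to $\can(s)$.

Thus every run can be simulated inside the $B$-frame. If the run ends in $(q,t)$,
then either $t=\varepsilon$, or rules (c) reduce $\can(t)$ to $\widehat{\tau(t)}$
and $\tau(t)$ is dead in $q$. In both cases we go on to $D$ and loop there. This
proves the claim.

\paragraph{The language.}
Let $L'$ be the set of consistent rule sequences whose word of labels is in $L$ and
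which use exactly the components indexed by $K^\omega$ infinitely often. A B\"uchi
automaton for $L'$ is obtained by product constructions.

We show that $L'$ is $k|Q|$-flexible. Let $xy^\omega\in L'$, and let a factor of
$x$ or $y$ be written as $k|Q|$ pairs $u_iv_i$. Divide the pairs into $|Q|$ groups
of $k$ consecutive pairs. The control state changes at most $|Q|-1$ times in
$xy^\omega$, so all rules of some group loop on one control state. Apply the
$k$-flexibility of $L$ to the labels of this group, and regroup the rules in the
same way. This preserves consistency and the components used infinitely often.

Finally, let $\Gamma$ be the union of the components with $i\notin K^\omega$, and
replace each $x_i$ in $\Phi$ by the sum of the counts of the rules of component
$i$. This is the required instance of Problem 2. \qed

\section{Proof of Theorem \ref{T:cert}}\label{A:cert}

\subsection{From a derivation to a seed}

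By Lemma~\ref{L:exec}, a solution of Problem 2 is a schedule of an execution.
Number its events $0,1,2,\dots$, and write $u[n,n')$ for the segment of events
$n,\dots,n'-1$. The root counts as called before every $n$. Only finitely many
activations are called before a given $n$.

\paragraph{Step 1: arranging segments.}
By Ramsey's theorem there is an infinite set $H_0$ of positive integers, all beyond
the last event from $\Gamma$, such that $h(u[0,n))$ and $h(u[n,n'))$ do not depend
on $n<n'$ in $H_0$. Let $x=u[0,\min H_0)$. Then $x\,u[n,n')^\omega\in L$ for all
such $n,n'$. Using Lemma~\ref{L:tight}, fix for each pair a tight arrangement
$\rho(n,n')$ of $u[n,n')$ with $x\,\rho(n,n')^\omega\in L$. Shrinking $H_0$ by
Ramsey's theorem again, we may assume that $h(\rho(n,n'))$ has a constant value
$f$. Let $\alpha_c(n,n')$ be the profile of $c$ in $\rho(n,n')$.

\paragraph{Step 2: stabilizing profiles.}
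For $n\in H_0$, say that an infinite $H\subseteq H_0$ has $P_n$ if $\min H>n$ and,
for every $c$ called before $n$:
\begin{enumerate}
\item[(i)] if $c$ returns, it does so before $\min H$;
\item[(ii)] $\alpha_c(n,n')$ is the same for all $n'\in H$;
\item[(iii)] $\alpha_c(n',n'')$ is the same for all $n'<n''$ in $H$.
\end{enumerate}
There are finitely many profiles. So the pigeonhole principle and Ramsey's theorem
allow us to apply Lemma~\ref{L:thin}, which gives a set $H_1$. For $n\in H_1$ and
$c$ called before $n$, let $\gamma_c(n)$ and $\beta_c$ be the constant values in
(ii) and (iii) on the part of $H_1$ above $n$. The value $\beta_c$ does not depend
on $n$, since any two of these parts have an infinite intersection. If $c$ has not
returned before $n$, put
\[
\pi_c(n)=
\begin{cases}
\gamma_c(n)\,p &\text{if $c$ returns with }p,\\
\gamma_c(n)\,\beta_c\,\beta_c^\omega &\text{if $c$ never returns.}
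\end{cases}
\]
For any $c$ called before $n$, let $g_c(n)$ be the following state. It consists of
the marking of $c$ after the first $n$ events, and one task
$\tup{Y_{c'},\pi_{c'}(n)}$ for each child $c'$ that is called before $n$ and has
not returned before $n$. These states are now fixed, and do not change when we pass
to a subset of $H_1$.

\paragraph{Step 3: making states increase.}
For $n\in H_1$, say that an infinite $H\subseteq H_1$ has $P'_n$ if $\min H>n$ and,
for every $c$ called before $n$, the states $g_c(n')$ with $n'\in H$ form a
nondecreasing sequence with constant support. Dickson's lemma allows us to apply
Lemma~\ref{L:thin}. We obtain a set $\{n_0<n_1<\cdots\}\subseteq H_1$. For each
$i$, the set $\{n_{i+1},n_{i+2},\dots\}$ has both $P_{n_i}$ and $P'_{n_i}$.

For $i\ge1$, let \emph{stage} $i$ be $\rho(n_{i-1},n_i)$. Since
$h(u[0,n_0))=h(x)$, Lemma~\ref{L:tight} gives a tight arrangement $\rho_0$ of
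$u[0,n_0)$ with $\rho_0\,\rho(n_0,n_1)^\omega\in L$. Let stage $0$ be $\rho_0$, and
put $e=h(\rho_0)$. The pair $(e,f)$ is good.

\paragraph{Step 4: witnesses.}
Let $c$ be called in stage $b$, with $b=0$ for the root. Let $\pi_c$ list the
profiles of $c$ in stages $b,b+1,\dots$. If $c$ returns with $p$, the list stops at
the stage containing the return and is followed by $p$. By $P_{n_b}$, the list
$\pi_c$ is a script. By $P_{n_i}$, if $i\ge b$ and $c$ has not returned before
$n_i$, then the part of $\pi_c$ after stage $i$ is $\pi_c(n_i)$. We give $c$ the
summary $(Z_c,\pi_c)$. The root has a single block in each stage, so its summary is
$(X_0,(e)(f)(f)^\omega)$.

Consider a stage $i$ whose profile is listed in $\pi_c$. Write down, in the order
of that stage, the own events of $c$ and the blocks of its children. Regard the own
events as rule moves, where a call chooses the summary of the child it creates.
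Regard a block of a child as playing the corresponding entry of its profile.

By S1, S2, E2 and E3, this is a round. It starts in $Z_c$ if $i=b$ and in
$g_c(n_{i-1})$ otherwise, and it ends in $g_c(n_i)$. Each block of a child lies
within one block of $c$. So the blocks of $c$ divide the round into pieces, and the
round has the profile of $c$ in stage $i$.

If $c$ returns with $p$, there are one or two such rounds, and the last ends in the
state $p$ by E3. Otherwise we take the first three. The last two of them end in
$g_c(n_{b+1})$ and $g_c(n_{b+2})$, and by $P'_{n_b}$ these states are ordered and
have the same support. In both cases we have a witness for the summary of $c$. Its
early calls create exactly the children called in stage $b$.

\paragraph{Step 5: the set $A$ and the seed.}
Let $A$ be the set of summaries of all activations. The \emph{height} of $c$ is the
height of the finite tree formed by $c$ and its descendants called in the same
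stage as $c$. For each $\sigma\in A$, take the witness of an activation of least
height with summary $\sigma$. List $A$ in nondecreasing order of these heights. An
early call of a chosen witness creates an activation of smaller height, so its
summary comes earlier in the list. Thus $A$ is self-supporting.

The root and the activations called in stage $0$, each with its own witness, form a
seed over $A$. The rule moves in their first rounds are exactly the events of stage
$0$. These include all events from $\Gamma$, so the weight lies in $\Phi$.

\subsection{From a seed to a derivation}

Let $(e,f)$, $A=\{\sigma_1,\dots,\sigma_n\}$ and a seed be as in the theorem. Fix a
witness for each $\sigma_i$ as in the definition of a self-supporting set.

\paragraph{Step 1: unrolling a witness.}
We turn each witness into a sequence of rounds numbered from $0$, in which we
follow the individual tasks. A witness for a finite script is left as it is. For an
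infinite script we repeat the third round forever, as follows.

Keep a first-in first-out queue for each kind $\tup{Y,\pi}$ of task. Before each
repetition, the current state $g$ satisfies $g\ge g_2$ and has the same support as
$g_2$. From the front of each queue take as many tasks as $g_2$ contains of that
kind. Perform the third round on these tasks and on the variables of $g_2$, leaving
everything else idle. Append the tasks that result to the queues of their new
kinds. The new state is $g+(g_3-g_2)$, which is again at least $g_2$ and has the
same support.

Because the supports agree, every nonempty queue is served in every repetition.
Hence no task waits forever. So, for finite and infinite scripts alike:
\begin{description}
\item[$(*)$] Every task plays all profiles of its script in order. It plays the
first in the round of its creation, each profile within one round, and at most one
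profile per round. If its script is finite, it is then removed by a RET move.
\end{description}

\paragraph{Step 2: the execution.}
We build a tree of activations, each with an unrolled witness. Start with the seed.
For each call move that has no child yet, and that chooses $\sigma_i$, add a fresh
child with the fixed witness of $\sigma_i$. Repeat this forever. All the calls
concerned do choose summaries in $A$.

The own events of an activation are its rule moves. A RET move is assigned to the
child whose task it removes. Conditions E1 and E2 are immediate. A task removed by
$Y.(p)\to W$ belongs to a child $c'$ with $Y_{c'}=Y$ whose witness ends in the
state $p$. Then $c'$ has finitely many own events and last marking $p$, and all its
tasks have been removed. This is E3.

Give rank $i$ to an added activation with summary $\sigma_i$. Give rank $n+1+d$ to
a node of height $d$ in the seed. A child called in round $0$ then has smaller rank
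than its parent.

\paragraph{Step 3: the schedule.}
Let $c'$ be a child of $c$. By $(*)$, the moves of $c$ that play an entry of the
task of $c'$ correspond, bijectively and in order, to the pieces of the rounds of
$c'$. The value of such a move is the product of the values in the corresponding
piece. To \emph{expand} a piece, keep its rule moves, and replace each other move
by the expansion of the corresponding piece.

This recursion is well founded. Suppose that a move in round $j$ of $c$ corresponds
to a piece in round $j'$ of $c'$, and that $c'$ was called in round $j_0$ of $c$.
By $(*)$ we have $j'\le j-j_0$. So either $j'<j$, or $j'=j$ and $j_0=0$, in which
case $c'$ has smaller rank than $c$. The pair (round, rank) therefore decreases
lexicographically. By induction on this pair, every piece expands to a finite
nonempty sequence of events, whose image under $h$ is the product of the values in
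the piece.

Concatenate the expansions of the pieces of the root. By induction on the depth of
$c$, each piece of $c$ is expanded exactly once, and the pieces of $c$ appear in
their order. Hence every event occurs exactly once, and S1 holds. The events of
$E(c')$ are those in the expansions of the pieces of $c'$. The moves corresponding
to these pieces come after the call of $c'$ and before its return, so S2 holds. By
Lemma~\ref{L:exec} we have an infinite derivation from $X_0$.

Its rule sequence is a product of nonempty words with images $e,f,f,\dots$. Since
$(e,f)$ is good, the sequence lies in $L$, and only the first of these words can
contain rules of $\Gamma$. Round $0$ of an activation starts without tasks, and it
plays exactly the first profiles of the children called in that round. So the first
word consists exactly of the rule moves in the first rounds of the nodes of the
seed. Its vector of $\Gamma$-counts is the weight of the seed, which lies in
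$\Phi$. \qed

\end{document}
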